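\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\Nus}{\mathrm{Nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ez}{\mathbf{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Matching bounds on the heat-transport exponent for infinite-Prandtl-number convection with algebraically weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove upper and lower bounds with the same exponent on the mean heat flux in Rayleigh--B\'enard convection at infinite Prandtl number. The fluid fills a horizontally periodic layer between no-slip plates, in two or three dimensions. Its temperature is forced by white-in-time noise of amplitude $\sigma$ whose spatial spectrum is a fixed, sufficiently steep power law. We show that every stationary state has Nusselt number $\Nus=\Ra^{1/3+o(1)}$ as the Rayleigh number $\Ra$ tends to infinity, uniformly for $\Ra^{-\alpha}\le\sigma\le1$ with any fixed $\alpha$. The new part is the lower bound, which fails without noise because of the unstable conduction state. A smaller heat flux would require a thick, nearly motionless, unstably stratified layer. We show that the surrounding fluid, however it moves, can steer a piece of this layer in only $\Ra^{o(1)}$ directions to any algebraic accuracy, and that this is too few to cancel the noise. The limit of vanishing noise at fixed $\Ra$ is not covered.
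\end{abstract}

\section{Introduction}
\label{S:intro}

Bounds on mean quantities are among the few statements about turbulent flows that can be proven from the equations of motion. To determine a scaling law one needs bounds from both sides, and usually only one side is available. The obstacle is that a bound valid for all solutions must hold for the laminar solution, no matter how unstable it is.

A remedy proposed in \cite{CGHP} is to add weak noise and bound stationary expectations instead. Fantuzzi, Goluskin, Huang and Chernyshenko \cite{FGHC} showed how to keep such bounds tight at small noise when the system is finite-dimensional and the unwanted state is a repelling fixed point. They identified saddle points and partial differential equations as the next difficulties. Here we consider a problem that has both, and we show that weak noise is enough to fix its scaling exponent.

The problem is thermal convection at infinite Prandtl number in dimension $d\in\{2,3\}$. Points are written $x=(x',z)$, with $0<z<1$ and period $\Gamma$ in each horizontal direction. The temperature $T$ and velocity $u$ obey
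\begin{equation}
\label{E:RB}
dT+u\cdot\nabla T\,dt=\Delta T\,dt+\sigma\,dW,\qquad
-\Delta u+\nabla P=\Ra\,T\ez,\qquad \dv u=0,
\end{equation}
where $\ez$ is the vertical unit vector. On both plates $u=0$, while $T=1$ at $z=0$ and $T=0$ at $z=1$. The noise is
\begin{equation}
\label{E:noise}
W(t,x)=\sum_j\mu_j^{-s/2}\psi_j(x)B_j(t),
\end{equation}
where $s\ge4$ is an integer, $(\mu_j,\psi_j)$ are the orthonormal Dirichlet eigenpairs of $-\Delta$, and the $B_j$ are independent Brownian motions. The system defines a Feller process in $L^2$ that has stationary measures; see \cite{FGRW} for the framework. Given a stationary measure, let $\av{\cdot}$ denote the expected volume average and let $w=u\cdot\ez$. The heat flux is measured by the Nusselt number
\[
\Nus=1+\av{wT}.
\]

Malkus \cite{Malkus} predicted that $\Nus$ grows like $\Ra^{1/3}$, and Howard \cite{Howard} explained this law by the repeated instability of the thermal boundary layers. For $\sigma=0$, upper bounds of this order were proven with logarithmic corrections in \cite{CD,DOR,OS}, and without them in \cite{CM}. No corresponding lower bound can hold, since the conduction state $T=1-z$ has $\Nus=1$. To our knowledge the only unconditional lower bound that grows with $\Ra$ is the recent one of F\"oldes and Park \cite{FP}. For two-dimensional flow between free-slip plates, with noise at a single horizontal wavenumber, they prove $\Nus-1\ge c(\sigma^3\Ra)^{7/192}$ when $\sigma^3\Ra\ge C(1+\log(1/\sigma))^{192/7}$. For no-slip plates and the noise \eqref{E:noise} we obtain the exact exponent, and the amplitude may be any fixed negative power of $\Ra$.

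\begin{theorem}
Fix $d\in\{2,3\}$, $\Gamma>0$, an integer $s\ge4$, and numbers $\alpha,\gamma>0$. There is $\Ra_0$ such that, if $\Ra\ge\Ra_0$ and $\Ra^{-\alpha}\le\sigma\le1$, then every stationary measure of \eqref{E:RB}--\eqref{E:noise} satisfies
\[
\Ra^{1/3-\gamma}\le\Nus\le\Ra^{1/3+\gamma}.
\]
For every initial temperature in $L^2$, the same bounds hold for the lower and upper limits, as $t\to\infty$, of the expected heat flux averaged over $[0,t]$.
\end{theorem}

The exponent has a simple origin. The typical strain rate is $(\Ra\,\Nus)^{1/2}$, whereas a boundary layer of thickness $1/\Nus$ overturns at the rate $\Ra/\Nus$. If $\Nus^3\ll\Ra$, a typical piece of the layer is therefore almost frozen on the time scale of its own instability, and noise should destroy it. The difficulty is that only typical pieces are frozen. Plumes elsewhere act on such a piece instantly through the pressure, and their effect is far larger than the noise. We must exclude that they hold it on its stable manifold. We do so by regarding the rest of the fluid as an arbitrary control, and showing that the motions it can produce lie extremely close to a linear space of small dimension.

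Several ingredients are borrowed. Freezing the mean profile and using the symmetry of the resulting linearization is also the starting point of \cite{FP}. Our weighted Stokes inequality is a variant of those in \cite{DOR,OS}. We use the Lyapunov--Perron representation of bounded solutions, conjugation by weights in the manner of \cite{CT}, and low-rank approximation of operator exponentials, which is familiar in numerical analysis \cite{GHK}.

Section \ref{S:global} collects global estimates and proves the upper bound. Section \ref{S:local} shows that a small heat flux forces the existence of quiet pieces of boundary layer. Bounds modulo small subspaces are introduced in \S\ref{S:compress} and derived for the linearized instability in \S\ref{S:linear}. The lower bound is proven in \S\ref{S:lower}. Open questions are discussed in \S\ref{S:future}, and \S\ref{S:concl} concludes. Two computations are placed in appendices.

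\section{Global bounds for stationary states}
\label{S:global}

Throughout, constants are independent of $\Ra$, of $\sigma\le1$ and of the stationary measure. Horizontal derivatives carry a prime.

Given $u$, the temperature is the sum of three solutions of a linear equation. The first has the boundary values of $T$ and stays in $[0,1]$. The second carries the remaining initial data and decays in $L^2$. The third starts from zero and is driven by the noise. Advection drops out of It\^o's formula for the $L^r$ norms of the third part, so Poincar\'e's inequality bounds its moments uniformly in time and in $u$ (compare \cite[\S3]{FGRW}). Stationarity and Fatou's lemma then give the first of the estimates
\begin{equation}
\label{E:basic}
\av{|T|^r}\le C_r\quad(r<\infty),\qquad
\av{|\nabla T|^2}\le C\,\Nus,\qquad
\av{|\Delta T|^2}\le C\,\Ra^4.
\end{equation}
The second follows from the $L^2$ balance $\av{|\nabla T|^2}=\Nus+O(\sigma^2)$, since $\Nus-1=\av{|\nabla u|^2}/\Ra\ge0$. The third follows from the $H^1$ balance, the bound $\|u\|_{L^\infty}\le C\Ra\|T\|_{L^2}$, and interpolation. If an overline denotes the expected horizontal average, then averaging \eqref{E:RB} also gives
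\begin{equation}
\label{E:flux}
\overline{wT}(z)=\Nus+\partial_z\overline T(z).
\end{equation}

We need to know that viscous dissipation does not concentrate near the plates. Appendix \ref{A:weight} shows that, for $0<\beta<1$ and $\delta>0$,
\begin{equation}
\label{E:weight}
\int(z+\delta)^{-\beta}|\nabla u|^2\,dx\le C_\beta\,\Ra\int(z+\delta)^{-\beta}\,wT\,dx.
\end{equation}
Choose $\delta=1/\Nus$. By \eqref{E:flux}, \eqref{E:basic} and the Cauchy--Schwarz inequality, the expectation of the last integral is at most $C_\beta(\Nus+\delta^{-1/2}\Nus^{1/2})=2C_\beta\Nus$. This proves the following.

\begin{proposition}
\label{P:diss}
For $0<\beta<1$ and $r>0$, every stationary measure satisfies
\[
\av{1_{\{z<r\}}|\nabla u|^2}\le C_\beta\,\Ra\,\Nus\,(r+1/\Nus)^\beta .
\]
\end{proposition}

\paragraph{The upper bound.}
Replace $wT$ by $w(T-1)$ in \eqref{E:flux}, average over $0<z<r$ with $1/\Nus\le r\le1$, and apply Poincar\'e's inequality to $w$ and $T-1$. The result is
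\[
\Nus\le C(\Nus/r)^{1/2}+C_\beta\,r^{1+\beta/2}\Ra^{1/2}\Nus,
\]
where we may take $C\ge1$. Unless $\Nus\le4C^2$, the choice $r=4C^2/\Nus$ is allowed and gives $\Nus\le C_\beta\Ra^{1/(2+\beta)}$. Taking $\beta$ close to $1$ proves the upper bound of the Theorem.

\paragraph{Arbitrary initial data.}
The decomposition above bounds $\E\|T(t)\|_{L^2}^4$ uniformly in time, and the $L^2$ balance bounds the time average of $\E\|\nabla T\|_{L^2}^2$. The time-averaged laws are thus tight in $L^2$, and their limit points are stationary. The flux is continuous on $L^2$ with quadratic growth, so its expectation passes to the limit. The last sentence of the Theorem therefore follows from the statement about stationary measures.

\section{Local bounds in a thick boundary layer}
\label{S:local}

From now on we suppose that the lower bound fails. Then there are $\gamma\in(0,1/3)$ and a sequence $\Ra\to\infty$, with amplitudes $\sigma\in[\Ra^{-\alpha},1]$ and stationary measures, along which
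\begin{equation}
\label{E:contra}
\Nus\le\e^8\,\Ra^{1/3},\qquad \e:=\Ra^{-\gamma/8}.
\end{equation}
All statements refer to large $\Ra$ in this sequence, and $A\lesssim B$ means $A\le\Ra^{o(1)}B$. Averaging over symmetries does not change $\Nus$. We may thus assume that the measures are invariant under horizontal translations and under $(z,T)\mapsto(1-z,1-T)$.

\paragraph{Choosing the layer.}
Fix a function $\Phi\ge0$ with smooth square root, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$, such that $\Phi(z)+\Phi(1-z)=1$ on $[0,1]$. Then $\Phi(z)-\Phi(2z)=\varphi(z)^2$ with $\varphi\in C_c^\infty(0,1)$. By symmetry $-\int\Phi\,\partial_z\overline T\,dz=\frac12$. By \eqref{E:basic}, $|\int\Phi(2^jz)\,\partial_z\overline T\,dz|\le\frac14$ once $2^j\ge C\Nus$. Telescoping gives a dyadic length $h$ with
\begin{equation}
\label{E:drop}
c/\Nus\le h\le1,\qquad -\int\varphi(z/h)^2\,\partial_z\overline T\,dz\ge c/\log\Ra .
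\end{equation}
We measure length in units of $h$, time in units of $(\Ra\,h)^{-1}$ and velocity in units of $\Ra\,h^2$, and we keep the names of the variables. The fields are periodic on the slab $\Sigma=\mathbb R^{d-1}\times(0,H)$, where $H=1/h$, and they satisfy
\begin{equation}
\label{E:scaled}
dT+u\cdot\nabla T\,dt=\kappa\Delta T\,dt+dn,\qquad -\Delta u+\nabla P=T\ez,\qquad\dv u=0.
\end{equation}
Here $\kappa=(\Ra\,h^3)^{-1}\lesssim\e^{24}$ and $n(t,x)=\sigma W(t/(\Ra\,h),hx)$. The strength of $n$ on the unit scale is
\[
\sigma_*=\sigma\,(\Ra\,h)^{-1/2}h^{s-d/2}\ge\Ra^{-\alpha-s-1}.
\]
We write $n=n^\flat+n^\sharp$, where $n^\flat(t,\cdot)$ is the Taylor polynomial of degree $s-2$ at $x=0$.

For $L\ge1$ let $\Omega_L=(-L,L)^{d-1}\times(0,\min\{L,H\})$. Let $\chi_L=\chi(\cdot/L)$, where $\chi$ is a fixed cutoff of product form that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. The size of the box and the length of time that we study are
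\begin{equation}
\label{E:param}
L_0=\Ra^{a},\qquad \tau_0=\Ra^{b},\qquad b=1000^{-K-2}a,\qquad K=\lceil16(\alpha+s+1)/\gamma\rceil .
\end{equation}
In every expression of the form $L^C$ or $L_0^C$ below, the exponent depends only on $d$ and $s$. We fix $a>0$ so small that all these powers of $L_0$ are at most $\e^{-1/10}$. Finally, let $p=18/5$.

\paragraph{Quiet solutions.}
For an initial temperature $T_0$, let $\Theta(z)$ be its average over $x'\in(-3L_0,3L_0)^{d-1}$. In the following conditions, the norms of functions of $x$ are over $\Omega_{2L_0}$, and $L^2Y$ stands for $L^2(0,\tau_0;Y)$. We require of $T_0$ that
\begin{equation}
\label{E:initial}
\begin{gathered}
\|\Theta\|_{L^\infty(0,H)}\lesssim1,\qquad -\int\varphi^2\,\partial_z\Theta\,dz\gtrsim1,\\
\|T_0-\Theta\|_{L^p}+\kappa^{1/6}\|\nabla T_0\|_{L^2}\le\e,\qquad\|T_0\|_{H^2}\le\Ra^4 .
\end{gathered}
\end{equation}
A solution of \eqref{E:scaled} is called \emph{quiet} if
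\begin{subequations}
\label{E:quiet}
\begin{gather}
\label{E:quietA}
\|u\|_{L^2W^{2,p}}+\kappa^{-1/3}\|u\|_{L^2L^2}+\kappa^{1/6}\|\nabla T\|_{L^2L^2}\le\e,\qquad\|T\|_{L^2H^2}\le\Ra^4,\\
\label{E:quietB}
\|n\|_{L^\infty C^2}+\|n^\flat\|_{L^\infty C^3}\le\kappa^{1/3}\e,\qquad\|n^\sharp\|_{L^\infty C^2}\le L_0^{s+1}\sigma_* .
\end{gather}
\end{subequations}
The estimates of \S\ref{S:global} imply the next statement, as shown in Appendix \ref{A:quiet}.

\begin{proposition}
\label{P:quiet}
Under assumption \eqref{E:contra}, there are deterministic initial temperatures $T_0$ satisfying \eqref{E:initial} from which the solution is quiet with probability $\Ra^{-o(1)}$.
\end{proposition}

We fix such a $T_0$ for each $\Ra$. Our goal is to show that this probability is in fact at most $\e^{1/3}$ along a subsequence.

\paragraph{Lagrangian variables.}
Let $X(t,x)=x+\xi(t,x)$ be the flow of $u$. It preserves volume and fixes the plates. Define
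\[
U=\partial_t\xi,\qquad \eta=\xi\cdot\ez,\qquad \theta=(T-n)\circ X-T_0 .
\]
These functions vanish on the plates, and $\xi$ and $\theta$ vanish at $t=0$. The Jacobian matrix $J=I+\nabla\xi$ has determinant one, so $J^{-1}$ is its adjugate. We regard $J^{-1}$ and $M=J^{-1}J^{-T}$ in this way as polynomials in $\nabla\xi$. Composing \eqref{E:scaled} with $X$ and multiplying the momentum equation by $J^T$ gives, with a new pressure,
\begin{equation}
\label{E:lag}
-\Delta U+\nabla P=\Theta\nabla\eta+n\ez+F,\qquad\dv U=D,\qquad\partial_t\theta-\kappa\Delta\theta=G,
\end{equation}
where
\begin{subequations}
\label{E:FDG}
\begin{align}
F&=J^T\dv(M\nabla U)-\Delta U+(T_0-\Theta+\theta+n\circ X)(\ez+\nabla\eta)-n\ez,\\
D&=\operatorname{tr}\big(\nabla U\,(I-J^{-1})\big),\\
G&=\kappa\dv\big(M\nabla T_0+(M-I)\nabla\theta\big)+\kappa(\Delta n)\circ X-U\cdot(\nabla n)\circ X .
\end{align}
\end{subequations}
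We measure $\theta$ and $G$ in the norms
\[
\|\theta\|_{\Vc}^2=\kappa^{-2/3}\big(\|\theta\|_{L^2}^2+\kappa\|\nabla\theta\|_{L^2}^2\big),\qquad
\|G\|_{\Wc}^2=\inf_{G=g_0+\sqrt\kappa\dv g_1}\kappa^{-2/3}\big(\|g_0\|_{L^2}^2+\|g_1\|_{L^2}^2\big).
\]
The exponent $p$ was chosen so that $W^{1,p}$ is an algebra and
\begin{equation}
\label{E:embed}
\|\theta\|_{L^p}\le C\|\theta\|_{L^2}^{1/3}\|\theta\|_{H^1}^{2/3}\le C\|\theta\|_{\Vc}.
\end{equation}

Every quiet solution satisfies
\begin{equation}
\label{E:small}
\|U\|_{L^2W^{2,p}}+\|\xi\|_{L^\infty W^{2,p}}+\|\theta\|_{L^2\Vc}\lesssim L_0^C\e\qquad\text{on }\Omega_{L_0/2}.
\end{equation}
Indeed, $u$ is small in $L^1C^1$, so particles that start in $\Omega_{L_0}$ stay in $\Omega_{2L_0}$. The chain rule and Gr\"onwall's inequality bound $U$, $\xi$ and $\kappa^{1/6}\nabla\theta$ on $\Omega_{L_0}$. The last two terms of $G$ are $\lesssim L_0^C\kappa^{1/3}\e$ in $L^2L^2$. Testing the equation for $\theta$ against $\chi_{L_0}^2\theta$ then gives $\|\chi_{L_0}\theta\|_{L^\infty L^2}\lesssim L_0^C\kappa^{1/3}\e$.

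\section{Bounds modulo subspaces of small dimension}
\label{S:compress}

The bound \eqref{E:small} is much larger than $\sigma_*$, and we do not try to improve it. We bound instead the distance to a small subspace.

For each $\Ra$ consider a family of functions, such as the fields $U$ of all quiet solutions that start from $T_0$. An object is \emph{common} if it is the same for all members of the family. A quantity is \emph{tame} if it is uniformly bounded by some fixed power of $\Ra$, and \emph{negligible} if it is uniformly $O(\Ra^{-m})$ for every $m$. A \emph{window} is a common time $\tau$ with $\tau_0\lesssim\tau\le\tau_0$. Let $\rho>0$, with $1/\rho$ tame. We write
\[
f\in\Cc(\rho)\quad\text{in }L^2Y
\]
if there are a window $\tau$ and a common subspace $E\subset Y$ such that, uniformly over the family,
\[
\dim E\lesssim1,\qquad\big\|\dist_Y(f(t),E)\big\|_{L^2(0,\tau)}\lesssim\rho .
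\]
The definition in $L^\infty Y$ is the same. Nothing is assumed about the time dependence of the component in $E$. The following rules may be used any fixed number of times.
\begin{enumerate}
\item[(i)] The class $\Cc(\rho)$ is closed under sums. A common linear map of norm $\Lambda$ sends it into $\Cc(\Lambda\rho)$.
\item[(ii)] If $f\in\Cc(\rho)$ in $L^2Y$, then $\int_0^tf\in\Cc(\tau_0^{1/2}\rho)$ in $L^\infty Y$.
\item[(iii)] If $f_i\in\Cc(\rho_i)$ and $Q$ is a common polynomial map of fixed degree, acting at each time, then $Q(f_1,f_2,\dots)\in\Cc(\sum\Lambda_i\rho_i)$. Here $\Lambda_i$ is the Lipschitz constant of $Q$ in its $i$th argument, in the space-time norms concerned, when the arguments are at most twice as large as the $f_i$.
\end{enumerate}
To see (iii), replace each $f_i(t)$ by the nearest point of its subspace $E_i$. This at most doubles its norm, and $Q(E_1,E_2,\dots)$ spans a space whose dimension is polynomial in the $\dim E_i$.

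Linear evolution also respects these classes, even when it is unstable. Let $A$ be a common self-adjoint operator of tame norm on a Hilbert space $Y$. Suppose that
\begin{equation}
\label{E:ode}
\dot y=Ay+f,\qquad y(0)=0,\qquad \dot y\text{ is tame in }L^2(0,\tau;Y)
\end{equation}
for a window $\tau$. Set $\lambda_*=(\log\Ra)^2/\tau$, and let $\Pi$ be the spectral projection of $A$ onto $(\lambda_*,\infty)$. Then
\begin{equation}
\label{E:stable}
\int_0^\tau e^{-tA}\Pi f(t)\,dt=e^{-\tau A}\Pi y(\tau)\quad\text{is negligible.}
\end{equation}
Solve for $\Pi y$ backward from time $\tau$, and for $(1-\Pi)y$ forward from time $0$. On the shorter window $0<t<1/\lambda_*$ this gives, with negligible error,
\begin{equation}
\label{E:green}
\dot y(t)=f(t)+\int_0^\tau\mathcal G(t-t_1,A)f(t_1)\,dt_1,\qquad
\mathcal G(t,\lambda)=
\begin{cases}
\lambda e^{t\lambda},&\lambda\le\lambda_*,\ 0<t<1/\lambda_*,\\
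-\lambda e^{t\lambda},&\lambda>\lambda_*,\ t<0,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Since $\int|\mathcal G(t,\lambda)|\,dt\le2$ for every $\lambda$, the spectral theorem and Young's inequality show that the integral operator has norm at most $2$ on $L^2Y$.

Now divide the spectrum into $[-\lambda_*,\lambda_*]$ and $O(\log\Ra)$ dyadic intervals. On each of these intervals $I$, the function $\mathcal G(t,\cdot)$ extends holomorphically to the concentric disc of radius $|I|$, with a tame bound that is uniform in $t$. Its Taylor polynomial of degree $j_*=\lceil(\log\Ra)^2\rceil$ therefore has negligible error on $I$. Given a common subspace $E$ with $\dim E\lesssim1$, define
\begin{equation}
\label{E:krylov}
E^+=\sum_I\sum_{j\le j_*}A^j1_I(A)E,\qquad\dim E^+\lesssim1 .
\end{equation}
Every operator $\mathcal G(t,A)$ maps the unit ball of $E$ to within a negligible distance of $E^+$. The same argument applies to $e^{-tA}\Pi$ for $t\ge0$. Splitting $f$ in \eqref{E:green} into its orthogonal projection onto $E$ and a remainder proves the following.

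\begin{proposition}
\label{P:ode}
If \eqref{E:ode} holds and $f\in\Cc(\rho)$ in $L^2Y$, then $\dot y\in\Cc(\rho)$ in $L^2Y$.
\end{proposition}

As a first application, take $y=\chi_L\theta$ for a quiet solution, with $2\le L\le L_0/2$. Take for $A$ the Dirichlet realization of $\kappa\Delta$ in $\Wc(\Sigma)$, so that $f=\chi_LG-2\kappa\nabla\chi_L\cdot\nabla\theta-\kappa\theta\Delta\chi_L$. This operator is unbounded. However, $y$ is tame in $L^2H^2$ by \eqref{E:initial}, \eqref{E:quiet} and \eqref{E:small}. Its spectral component in $\{|\lambda|>\Ra^m\}$ is thus smaller in $L^2\Vc$ than any prescribed power of $\Ra$ when $m$ is large. Proposition \ref{P:ode} applies to the remaining component. Since $\|y\|_\Vc=\|(1-A)y\|_\Wc$ and $(1-A)y=y-\dot y+f$, we obtain the next result.

\begin{proposition}
\label{P:heat}
For quiet solutions, if $\theta\in\Cc(\rho)$ in $L^2\Vc(\Omega_L)$ and $G\in\Cc(\rho_1)$ in $L^2\Wc(\Omega_L)$, then $\theta\in\Cc\big(\tau_0(\rho_1+\kappa^{1/2}\rho)\big)$ in $L^2\Vc(\Omega_{L/2})$.
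\end{proposition}

\section{Bounds for the linearized instability}
\label{S:linear}

We now study, on a window, the linear problem
\begin{equation}
\label{E:lin}
-\Delta U+\nabla P=\Theta\nabla\eta+F,\qquad\dv U=D\quad\text{in }\Omega_L,\qquad\eta=\int_0^tU\cdot\ez\,dt_1,
\end{equation}
where $\tau_0^{1000}\le L\le L_0$. We require $U=0$ on the plates but impose nothing on the other faces of $\Omega_L$. In this section $F$ and $D$ are arbitrary data. We measure $U$ in $L^2W^{2,p}$ and $(F,D)$ in $L^2(L^p\times W^{1,p})$, and we assume that these norms are tame.

We use the classical local estimates for the Stokes system $-\Delta V+\nabla P=F$, $\dv V=D$ \cite[Chapters III--IV]{Galdi}. For a ball $B$ of fixed radius, or a half-ball with $V=0$ on its flat side, they read
\begin{equation}
\label{E:stokes}
\|V\|_{W^{j+2,p}(\frac12B)}\le C_j\big(\|F\|_{W^{j,p}(B)}+\|D\|_{W^{j+1,p}(B)}+\|V\|_{H^1(B)}\big),\qquad j\ge0 .
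\end{equation}
Together with the energy estimate, they show that the no-slip problem in a periodic slab with dimensions between $c$ and $CL$, and with $\int D=0$, has a solution operator $L^p\times W^{1,p}\to W^{2,p}$ of norm $\lesssim L^C$. Given data on $\Omega_L$, multiply them by $\chi_L$, correct the mean of $D$ outside $\Omega_{L/2}$, and solve in the slab with period cell $\Omega_L$. This defines a common linear operator $\mathcal S_L$ of norm $\lesssim L^C$. The field $\mathcal S_L(F,D)$ vanishes on the plates and solves the Stokes system in $\Omega_{L/2}$.

\begin{proposition}
\label{P:lin}
Suppose that the fields in \eqref{E:lin} have horizontal period $\Gamma H$. If $(F,D)\in\Cc(\rho)$ on $\Omega_L$, then $U\in\Cc(L^C\rho)$ on $\Omega_{L^{1/1000}}$.
\end{proposition}

\begin{proof}
\emph{Reduction to a scalar equation.}
Let $V=\mathcal S_L(F,D)$, $\eta_1=\int_0^tV\cdot\ez\,dt_1$ and $y=\eta-\eta_1$. In $\Omega_{L/2}$ the field $U-V$ is divergence-free, so $y=\partial_zy=0$ on the plates. Test its equation against the divergence-free field $(\nabla'\partial_z\psi,-\Delta'\psi)$. After a horizontal integration by parts we find
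\[
\Delta^2\dot y=\Ac(y+\eta_1),\qquad(\Ac y,\psi):=\int\Theta\,\partial_z(\nabla'y\cdot\nabla'\psi)\,dx .
\]
The operator $\Ac=(\partial_z\Theta)\Delta'$ is symmetric, commutes with horizontal translations, and has norm $\lesssim1$ from $H^2$ to $H^{-2}$. The function $Y=\chi_{L/2}\,y$ takes values in $H_0^2(\Sigma)$ and satisfies
\begin{equation}
\label{E:Y}
\Delta^2\dot Y=\Ac Y+g+g_{\rm out},\qquad Y(0)=0 .
\end{equation}
Here $g=\chi_{L/2}\Ac\eta_1\in\Cc(L^C\rho)$ in $L^2H^{-2}(\Sigma)$, while $g_{\rm out}$ is tame and vanishes on $\Omega_{L/4}$.

Set $k=L^{-1/100}$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define the horizontal Fourier multipliers $\Pc=\zeta(|\nabla'|/k)$ and $\Pc_1=\zeta(2|\nabla'|/k)$.

\emph{Short waves.}
The operator $\Bc=\Delta^2+\Pc_1$ agrees with $\Delta^2$ on the range of $1-\Pc$. It defines an inner product on $H_0^2(\Sigma)$ with
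\[
ck^2\|Z\|_{H^2}\le\|Z\|_\Bc\le C\|Z\|_{H^2}.
\]
In this inner product $A=\Bc^{-1}\Ac$ is self-adjoint, and $\|A\|\lesssim k^{-4}$.

Let $\ell=L^{1/2}$ and $\omega=\omega_1(x')\,\omega_2(z/\ell)$. Here $\omega_1=(1+|x'|^2/\ell^2)^{-m}$, and $\omega_2$ is a fixed positive smooth function equal to $1$ on $[0,1]$ and to $z^{-2m}$ on $[2,\infty)$. Then $|\nabla^j\omega|\le C_j\ell^{-j}\omega$, and
\[
\Big|\frac{\omega_1(x')}{\omega_1(x'+x'')}-1\Big|\le C\frac{|x''|}{\ell}\Big(1+\frac{|x''|}{\ell}\Big)^{2m}.
\]
The kernels of $\Pc$ and $\Pc_1$ decay rapidly on the scale $1/k$. It follows that $\omega\Pc\omega^{-1}$ is bounded on $H^{-2}$. It also follows that $\omega\Bc\omega^{-1}-\Bc$ and $\omega\Ac\omega^{-1}-\Ac$ have norms $\lesssim(k\ell)^{-1}$ from $H_0^2$ to $H^{-2}$. Hence $Z=\omega(1-\Pc)Y$ satisfies
\begin{equation}
\label{E:Z}
\dot Z=AZ+f,\qquad f=\Bc^{-1}\omega(1-\Pc)(g+g_{\rm out})+R_1\dot Z+R_2Z,
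\end{equation}
where $R_1,R_2$ are common operators with $\Bc$-norms $\lesssim k^{-5}/\ell=L^{-0.45}$.

On the support of $g_{\rm out}$, the weight and its derivatives are $O(L^{-m})$. We fix $m\ge2$ so large that the first term of $f$ lies in $\Cc(L^C\rho)$. Proposition \ref{P:ode} now gives the implication
\begin{equation}
\label{E:inner}
\dot Z\in\Cc(\rho_1)\quad\Longrightarrow\quad\dot Z\in\Cc(L^C\rho+L^{-0.44}\rho_1).
\end{equation}
The hypothesis holds trivially with a tame $\rho_1$, and $L$ is at least a fixed power of $\Ra$. A fixed number of repetitions therefore yields $\dot Z\in\Cc(L^C\rho)$.

\emph{Long waves.}
Let $L_1=L^{1/500}$ and $I=(0,\min\{L_1,H\})$. For a horizontal multi-index $\nu$ and $z\in I$, put $Y_\nu(t,z)=\partial^\nu\Pc Y(t,0,z)$. The map $Y\mapsto Y_\nu$ has norm at most $C_\nu k^{|\nu|}$ from $H^{\pm2}(\Sigma)$ to $H^{\pm2}(I)$, and the image of $g_{\rm out}$ is negligible. By \eqref{E:Y}, with negligible error,
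\[
\partial_z^4\dot Y_\nu=-2\partial_z^2(\Delta'\dot Y)_\nu-(\Delta'^2\dot Y)_\nu+(\partial_z\Theta)(\Delta'Y)_\nu+g_\nu .
\]
This system is triangular: the right side involves only coefficients of orders $|\nu|+2$ and $|\nu|+4$. The operator $\partial_z^4:H^2(I)\to H^{-2}(I)$ has a four-dimensional kernel and a right inverse of norm at most $CL_1^4$. Also $\tau_0L_1^4\le k^{-1}$. If $\rho_j$ denotes a number such that $\dot Y_\nu\in\Cc(\rho_j)$ in $L^2H^2(I)$ for all $|\nu|=j$, we may thus take
\[
\rho_j=k^{-1}(\rho_{j+2}+\rho_{j+4})+k^jL^C\rho .
\]
Choose a fixed $j_0$ so large that $k^{j_0/2}\|\dot Y\|_{L^2H^2}\le\rho$. For $j_0\le j<j_0+4$ the value $\rho_j=k^{j/2}\rho$ is trivially allowed. Downward induction gives $\dot Y_\nu\in\Cc(k^{|\nu|/2}L^C\rho)$ for all $|\nu|<j_0$, with $C$ independent of $j_0$.

On $\Omega_{L_1}$, the function $\Pc\dot Y$ differs in $L^2H^2$ from $\sum_{|\nu|<j_0}(x')^\nu\dot Y_\nu/\nu!$ by at most $(kL_1)^{j_0-2}$ times a tame quantity whose exponent does not depend on $j_0$. Since $L_1\le k^{-1/2}$, increasing $j_0$ if necessary shows that $\Pc\dot Y\in\Cc(L^C\rho)$ in $L^2H^2(\Omega_{L_1})$.

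\emph{Recovering the velocity.}
On $\Omega_{L_1}$ we have $\eta=\eta_1+\omega^{-1}Z+\Pc Y$, and $\omega$ is comparable to $1$. By Sobolev's inequality, $\Theta\nabla\eta\in\Cc(L^C\rho)$ in $L^2L^p$. So $U$ solves a Stokes system on $\Omega_{L_1}$ whose data lie in $\Cc(L^C\rho)$.

If $L_1\ge(1+\Gamma)H$, then $\Omega_{L_1}$ contains a full period cell, and the periodic solution operator gives the claim. Otherwise let $L_2=L_1/(1+\Gamma)<H$, and subtract from $U$ the image of the data under $\mathcal S_{L_2}$. What remains is a tame solution of the homogeneous Stokes system in $\Omega_{L_2/2}$ that vanishes on the lower plate. By \eqref{E:stokes} and scaling, its derivatives of order $j$ on $\Omega_{L_2/8}$ are bounded by $C_jL_2^{-j}$ times a tame quantity independent of $j$. On the much smaller box $\Omega_{L^{1/1000}}$ it is thus within $\rho$ of a polynomial in $x$ of fixed degree.
\end{proof}

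The same computation shows that there are too many unstable directions for data of this kind to control. Let $N=\lfloor\tau_0^{1/10}\rfloor$, and fix a nonzero $q_0\in C_c^\infty((0,\Gamma)^{d-1})$. Place $N$ translates of $q_0(Nx')$ with disjoint supports in $(0,\Gamma)^{d-1}$. Let $\mathcal Q$ be the span of their $\Gamma H$-periodic extensions, normed by $L^2$ over one period. For $q\in\mathcal Q$ define
\[
n_q(t,x)=t\,\Delta^2\big(\varphi(z)q(x')\big).
\]

\begin{proposition}
\label{P:kick}
There is an absolute constant $C_1$ for which the following is impossible: for every $q\in\mathcal Q$ with $\|q\|\le1$, problem \eqref{E:lin} with the additional force $n_q\ez$ has a tame solution, and the data of this family satisfy $(F,D)\in\Cc(L^{-C_1})$.
\end{proposition}

\begin{proof}
Suppose that such a family exists, and repeat the first two steps of the last proof, which did not use periodicity. Equation \eqref{E:Y} gains the term $-\chi_{L/2}\Delta'n_q$. Up to a contribution to $g_{\rm out}$, this equals $t\Delta^2(\varphi q_1)$, where $q_1=-\Delta'(\chi_{L/2}(x',0)\,q)$. Equation \eqref{E:Z} becomes
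\[
\dot Z=AZ+tv_q+f,\qquad v_q=\varphi(z)\,r(x'),\qquad r=\omega_1(1-\Pc)q_1,
\]
where $f$ is as before, with $R_1(\dot Z-tv_q)$ in place of $R_1\dot Z$.

The term $\omega_1\Pc q_1$ has $H^2$ norm at most $Ck^2\|\omega_1q\|_{L^2}$. The weight $\omega_1$ is comparable to a constant on each bump of $q$, and the bumps on which the cutoff equals $1$ carry at least half of $\|\omega_1q\|_{L^2}^2$. Scaling and Poincar\'e's inequality on each bump give
\[
c\|\omega_1q\|_{L^2}\le\|\nabla'r\|_{L^2}\le\|r\|_{H^2}\le CN^4\|\omega_1q\|_{L^2}.
\]
In particular $\|v_q\|_\Bc\ge\|\partial_z\nabla'v_q\|_{L^2}\ge c_1\|q\|$ for a constant $c_1>0$. By \eqref{E:initial},
\begin{equation}
\label{E:rayleigh}
(Av_q,v_q)_\Bc=\|\nabla'r\|_{L^2}^2\Big(-\int\varphi^2\,\partial_z\Theta\,dz\Big)\gtrsim N^{-8}\|v_q\|_\Bc^2\ge\tau_0^{-4/5}\|v_q\|_\Bc^2 .
\end{equation}

Restrict the family to those $q$ with $\|v_q\|_\Bc=c_1$, and fix $C_1$ so that the first term of $f$ lies in $\Cc(L^{-1})$. Since $tv_q\in\Cc(\tau_0^{3/2})$ trivially, the iteration \eqref{E:inner} gives $\dot Z\in\Cc(\tau_0^{3/2})$. Hence $f\in\Cc(L^{-0.4})$, with some window $\tau$ and subspace $E$. Apply \eqref{E:stable} on this window to the forcing $tv_q+f$. With negligible error,
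\[
\Pi v_q=-A^2\int_0^\tau e^{-tA}\Pi f(t)\,dt .
\]
With $E^+$ as in \eqref{E:krylov}, it follows that
\[
\dist(\Pi v_q,A^2E^+)\lesssim k^{-8}\tau_0^{1/2}L^{-0.4}\le L^{-0.3}.
\]
On the other hand $\lambda_*\lesssim1/\tau_0$, so \eqref{E:rayleigh} yields
\[
\|A\|\,\|\Pi v_q\|_\Bc^2\ge(Av_q,v_q)_\Bc-\lambda_*\|v_q\|_\Bc^2\gtrsim1/\tau_0 .
\]
Thus $\|\Pi v_q\|_\Bc\gtrsim k^2\tau_0^{-1/2}\ge L^{-0.03}$. Because $\dim\mathcal Q=N>\dim E^+$, we can choose $q$ with $\Pi v_q$ orthogonal to $A^2E^+$. For this $q$ the two estimates contradict each other.
\end{proof}

\section{The lower bound with weak noise}
\label{S:lower}

We return to the family of all quiet solutions that start from $T_0$, with $F,D,G$ given by \eqref{E:FDG}.

\paragraph{Reducing the nonlinear terms below the noise.}
Suppose that, for some $\rho\ge\sigma_*$ and $2\tau_0^{1000}\le L\le L_0/2$,
\begin{equation}
\label{E:hyp}
U\in\Cc(\rho)\ \text{ in }L^2W^{2,p}(\Omega_L),\qquad\theta\in\Cc(\rho)\ \text{ in }L^2\Vc(\Omega_L).
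\end{equation}
Then $\xi\in\Cc(\tau_0^{1/2}\rho)$ in $L^\infty W^{2,p}(\Omega_L)$. Insert $n=n^\flat+n^\sharp$ in \eqref{E:FDG}. The terms that contain $n^\sharp$ are
\[
(n^\sharp\circ X-n^\sharp)\ez+(n^\sharp\circ X)\nabla\eta\quad\text{in }F,\qquad
\kappa(\Delta n^\sharp)\circ X-U\cdot(\nabla n^\sharp)\circ X\quad\text{in }G .
\]
By \eqref{E:quiet} and \eqref{E:small}, their norms in $L^2L^p$ and $L^2\Wc$ are $\lesssim L_0^C\e\sigma_*$. For the last term we have used $\kappa^{-1/3}\|U\|_{L^2L^2}\le\e$.

The other terms of $F-\theta\ez$, $D$ and $G$ are common polynomials in $U$, $\xi$, $\theta$ and $n^\flat$, and they are affine in $(U,\theta)$. The argument $n^\flat$ lies exactly in a space of fixed dimension. The Lipschitz constants in the other arguments are $\lesssim L_0^C\e$, as the following list shows.
\begin{itemize}
\item The terms $J^T\dv(M\nabla U)-\Delta U$, $D$, $\theta\nabla\eta$ and $\kappa\dv((M-I)\nabla\theta)$ are sums of bounded multilinear expressions of degree at least two. This uses \eqref{E:embed} and the algebra property of $W^{1,p}$. Their arguments are small by \eqref{E:small}.
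\item The terms $(T_0-\Theta)(\ez+\nabla\eta)$ and $\kappa\dv(M\nabla T_0)$ carry the factors $\|T_0-\Theta\|_{L^p}$ and $\kappa^{1/6}\|\nabla T_0\|_{L^2}$, which are at most $\e$.
\item The terms with $n^\flat$ carry a factor no larger than $\kappa^{-1/3}\|n^\flat\|_{L^\infty C^3}\le\e$.
\end{itemize}
By rule (iii), $F-\theta\ez$, $D$ and $G$ all lie in $\Cc(L_0^C\e\rho)$. Proposition \ref{P:heat} then gives $\theta\in\Cc(L_0^C\e\rho)$ on $\Omega_{L/2}$. With \eqref{E:embed} we conclude that
\begin{equation}
\label{E:gain}
(F,D)\in\Cc(L_0^C\e\rho)\quad\text{on }\Omega_{L/2}.
\end{equation}
Moreover $n\in\Cc(L_0^C\sigma_*)$ in $L^2L^p$ by \eqref{E:quietB}. Proposition \ref{P:lin}, applied to \eqref{E:lag}, shows that \eqref{E:hyp} holds again after the replacements
\[
L\mapsto(L/2)^{1/1000},\qquad\rho\mapsto\e^{1/2}\rho+L_0^C\sigma_* .
\]

By \eqref{E:small} we may start from $L=L_0/2$ and $\rho=1$. The choice \eqref{E:param} keeps $L\ge2\tau_0^{1000}$ through $K$ repetitions, and it ensures that $\e^{K/2}\le\sigma_*$. We thus reach \eqref{E:hyp} with $\rho=L_0^C\sigma_*$, and we apply \eqref{E:gain} once more. This produces a length $L\ge\tau_0^{1000}$, a window $\tau$, and a common subspace $E$ of $(L^p\times W^{1,p})(\Omega_L)$ with $\dim E\lesssim1$, such that every quiet solution satisfies
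\begin{equation}
\label{E:final}
\big\|\dist((F,D),E)\big\|_{L^2(0,\tau)}\le\e^{3/4}\sigma_* .
\end{equation}

\paragraph{The probability of being quiet.}
Let $\mathcal N$ be the set of all $n\in L^2(0,\tau;L^p(\Omega_L))$ with the following property: there are $U$ and $(F,D)$ of norm at most $1$ that satisfy \eqref{E:final} and solve \eqref{E:lin} with the additional force $n\ez$. The set $\mathcal N$ is deterministic, convex and symmetric. It contains the noise path of every quiet solution.

Put $\lambda=\e^{1/2}\sigma_*$. Suppose that, for all large $\Ra$, the closure of $\mathcal N$ contained $\lambda n_q$ for every $q\in\mathcal Q$ with $\|q\|\le1$. We could absorb an arbitrarily small approximation error into $F$ and divide the equations by $\lambda$. This would give a family of tame solutions with force $n_q\ez$ and data in $\Cc(\e^{1/4})\subset\Cc(L^{-C_1})$, contrary to Proposition \ref{P:kick}. Along a subsequence, therefore, some such $\lambda n_q$ lies outside the closure of $\mathcal N$. The Hahn--Banach theorem provides a continuous linear functional $\Lambda$ with
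\[
\Lambda(\lambda n_q)=1,\qquad|\Lambda|\le1\ \text{ on }\mathcal N .
\]

Let $\|\cdot\|_{\rm CM}$ be the Cameron--Martin norm of the Gaussian process $n$ on $[0,\tau]$. Undoing the scaling in \eqref{E:noise} gives
\[
\|\lambda n_q\|_{\rm CM}=\frac{\lambda\,\tau^{1/2}}{\sigma_*}\,\big\|(-\Delta)^{s/2}\Delta^2(\varphi q)\big\|_{L^2}\le C\e^{1/2}\tau_0^{1/2}N^{s+4}\le\e^{1/3},
\]
where the $L^2$ norm is over one period cell. The random variable $\Lambda(n)$ is a centred Gaussian. Its standard deviation is the supremum of $\Lambda$ over the Cameron--Martin unit ball, so it is at least $\e^{-1/3}$. Consequently
\[
\mathbb P(\text{the solution from $T_0$ is quiet})\le\mathbb P(|\Lambda(n)|\le1)\le\e^{1/3}=\Ra^{-\gamma/24}.
\]
This contradicts Proposition \ref{P:quiet}. No sequence satisfying \eqref{E:contra} exists, and the Theorem is proven. \qed

\section{Future directions}
\label{S:future}

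\subsection{Vanishing noise}
Each repetition in \S\ref{S:lower} gains a fixed power of $\Ra$ and shrinks the box by a power. This is why we need $\sigma\ge\Ra^{-\alpha}$, and why we obtain no useful rate for the $o(1)$ in the exponent. We do not know whether the lower bound survives when $\sigma\to0$ at fixed $\Ra$. A proof would have to exclude attracting cycles in which each burst returns the boundary layer exponentially close to its stable manifold.

\subsection{Other models of convection}
The no-slip condition is essential to our proof of \eqref{E:weight}, so free-slip plates would need a different bound on the strain near the boundary. At finite Prandtl number, inertia limits the growth rate of the instability. A small heat flux then no longer implies that the layer is frozen on that time scale.

\section{Conclusions}
\label{S:concl}

For infinite-Prandtl-number convection between no-slip plates, with the noise \eqref{E:noise} at any algebraically small amplitude, the heat flux of every stationary state is $\Ra^{1/3+o(1)}$. In this problem, weak noise thus serves the purpose envisaged in \cite{CGHP,FGHC}: it removes the unstable states that spoil the lower bound, and the remaining bounds meet in the exponent. The proof needs no information about the turbulent interior beyond mean estimates. Its main step is local: whatever the surrounding fluid does, a thick unstable layer can stay quiet only for a set of noise paths of small probability.

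\appendix

\section{A weighted inequality for Stokes flow}
\label{A:weight}

We prove \eqref{E:weight}. The horizontal mean of $u$ and the vertical vorticity both vanish. It therefore suffices to treat one horizontal Fourier mode, of wavenumber $k>0$. Its vertical velocity satisfies
\[
(k^2-\partial_z^2)^2w=\Ra\,k^2T,\qquad w=\partial_zw=0\ \text{ at }z=0,1,
\]
and the mode contributes $k^2|w|^2+2|\partial_zw|^2+k^{-2}|\partial_z^2w|^2$ to $|\nabla u|^2$. Put $y=z+\delta$, and extend $w$ by zero to a compactly supported function in $H^2(0,\infty)$. With a star denoting complex conjugation,
\[
\Ra\operatorname{Re}\!\int y^{-\beta}w^*T=k^2\!\int y^{-\beta}|w|^2-2\operatorname{Re}\!\int y^{-\beta}w^*\partial_y^2w+k^{-2}\operatorname{Re}\!\int\partial_y^2(y^{-\beta}w^*)\,\partial_y^2w .
\]
Hardy's inequality $\int y^{-\beta-2}|w|^2\le4(1+\beta)^{-2}\int y^{-\beta}|\partial_yw|^2$ gives
\[
-\operatorname{Re}\int y^{-\beta}w^*\partial_y^2w=\int y^{-\beta}|\partial_yw|^2-\frac{\beta(1+\beta)}2\int y^{-\beta-2}|w|^2\ge\frac{1-\beta}{1+\beta}\int y^{-\beta}|\partial_yw|^2 .
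\]
For the fourth-order term write $w=y^{(3+\beta)/2}v(\log y)$, and apply Plancherel's theorem to $v$ with frequency variable $t$. Let $\mu=(3+\beta)/2+it$. The form $\int y^{-\beta}|\partial_y^2w|^2$ has symbol $|\mu(\mu-1)|^2$. The form $\operatorname{Re}\int\partial_y^2(y^{-\beta}w^*)\,\partial_y^2w$ has symbol
\[
\operatorname{Re}\big[\mu(\mu-1)(\mu-2)(\mu-3)\big]=t^4+\frac{5-3\beta^2}2\,t^2+\frac{(9-\beta^2)(1-\beta^2)}{16}.
\]
For $\beta<1$ this is at least $c_\beta|\mu(\mu-1)|^2$. Summing over the modes proves \eqref{E:weight}.

\section{Existence of quiet solutions}
\label{A:quiet}

We prove Proposition \ref{P:quiet}. Consider the stationary solution in the variables of \eqref{E:scaled}. We use translation invariance, \eqref{E:basic}, and Proposition \ref{P:diss} with $\beta$ arbitrarily close to $1$. Since $h\ge c/\Nus$, they give
\[
\E\|\nabla u\|_{L^2(\Omega_L)}^2\lesssim L^3\,\frac{\Nus}{\Ra\,h^2},\qquad\E\|\nabla T\|_{L^2(\Omega_L)}^2\lesssim L^2\,\Nus\,h .
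\]
When these are weighted by powers of $\kappa$, the length $h$ cancels:
\begin{equation}
\label{E:budget}
\E\Big[\kappa^{-2/3}\|\nabla u\|_{L^2(\Omega_L)}^2+\kappa^{1/3}\|\nabla T\|_{L^2(\Omega_L)}^2\Big]\lesssim L^3\,\frac{\Nus}{\Ra^{1/3}}\le L^3\e^8 .
\end{equation}
Also $\E\|T\|_{L^r(\Omega_L)}^r\le C_rL^2H$ for every $r$. H\"older's inequality with $r$ arbitrarily large gives $\E\|T\|_{L^{18}(\Omega_L)}^2\lesssim L^C$.

\paragraph{Horizontal uniformity.}
Eliminating the pressure shows that $\partial_iT=\Delta(\partial_zu_i-\partial_iw)$ for each horizontal index $i$. Let $f$ be the difference between $T$ and one of its horizontal translates, by at most $6L_0$ in each direction. Then
\[
\|f\|_{H^{-2}(\Omega_{3L_0})}\le CL_0\|\nabla u\|_{L^2(\Omega_{9L_0})},\qquad
\|f\|_{H^1(\Omega_{3L_0})}\le CL_0\|\nabla T\|_{L^2(\Omega_{9L_0})}.
\]
Apply $\|f\|_{L^2}\le C\|f\|_{H^{-2}}^{1/3}\|f\|_{H^1}^{2/3}$ on unit cubes and use \eqref{E:budget}. The powers of $\kappa$ cancel. Let $\Theta_t$ be the average of $T(t)$ over $x'\in(-3L_0,3L_0)^{d-1}$. Averaging over the translations gives $\E\|T-\Theta_t\|_{L^2(\Omega_{3L_0})}^2\lesssim L_0^C\e^8$.

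Next use $\|\cdot\|_{L^p}^2\le\|\cdot\|_{L^2}\|\cdot\|_{L^{18}}$. Absorb $\Theta_t\ez$ into the pressure, and apply \eqref{E:stokes} together with Poincar\'e's inequality from the lower plate. This yields
\[
\E\|T-\Theta_t\|_{L^p(\Omega_{3L_0})}^2+\E\|u\|_{W^{2,p}(\Omega_{2L_0})}^2\lesssim L_0^C\e^4 .
\]
By this estimate, \eqref{E:budget}, \eqref{E:basic} and Markov's inequality, \eqref{E:quietA} and the second line of \eqref{E:initial} fail with probability $\lesssim L_0^C\e^2$.

\paragraph{The noise.}
For every non-integer $r$ with $s-2<r<s-d/2$, Sobolev's and Doob's inequalities give $\E\sup_{t\le t_1}\|W(t)\|_{C^r}^2\le C_rt_1$. We take $t_1=\tau_0/(\Ra\,h)$. Taylor's theorem bounds $\|n^\sharp\|_{C^2(\Omega_{2L_0})}$ by $C\sigma(hL_0)^r\|W\|_{C^r}$. Letting $r$ approach $s-d/2$, we find
\[
\E\|n^\sharp\|_{L^\infty C^2}^2\lesssim\tau_0L_0^{2s}\sigma_*^2 .
\]
The other two norms in \eqref{E:quietB} have mean squares $\lesssim L_0^C(\Ra\,h)^{-1}\le L_0^C\kappa^{2/3}\Ra^{-1/3}$. Since $\e\ge\Ra^{-1/24}$ and $\tau_0\le L_0$, condition \eqref{E:quietB} fails with probability $\lesssim1/L_0$.

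\paragraph{The profile.}
Interpolating on $(0,H)$ between $L^r$, with $r$ arbitrarily large, and $H^1$ gives $\E\|\Theta\|_{L^\infty}^2\lesssim1$. The variable $S=-\int\varphi^2\,\partial_z\Theta\,dz$ satisfies $|S|\le C\|\Theta\|_{L^\infty}$. By \eqref{E:drop} it has mean $\E S\ge S_0:=c/\log\Ra$. Choose $M_0\lesssim1$ so large that the event $\|\Theta\|_{L^\infty}>M_0$ contributes at most $S_0/4$ to $\E|S|$. Then
\[
\mathbb P\big(S\ge S_0/2,\ \|\Theta\|_{L^\infty}\le M_0\big)\ge\frac{S_0}{4CM_0}=\Ra^{-o(1)}.
\]
The failure probabilities found earlier are bounded by fixed negative powers of $\Ra$. So \eqref{E:initial} and \eqref{E:quiet} hold together with probability $\Ra^{-o(1)}$. The noise after time zero is independent of the initial temperature, and conditioning on the latter proves the proposition.

\end{document}
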